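# Clustering Categorical Data: The Exponential Price of Soft Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SoftModes algorithm of Gavva, Karthik C. S. and Punna replaces the plurality vote of $k$-modes by a randomized rounding function. Its authors asked whether a well-chosen rounding function approximates the $k$-modes objective within a constant factor. We show that on binary data every departure from plurality makes the worst case far worse. Started within 1% of the optimum, the algorithm can converge to a clustering that is $2^{\Omega(k)}$ times more expensive. Its expected approximation ratio under $k$-means++ seeding is also $2^{\Omega(k)}$, against $O(\log k)$ for $k$-modes. This holds for every rounding function other than plurality that respects nearly unanimous votes, and the remaining ones lose an unbounded factor in two iterations. We also determine the rate of the loss: $r$ iterations of SoftModes$(t)$ multiply the cost by $\exp(\Theta(r/t))$ in the worst case, and for $t=1$ the best possible bound is exactly $2^{r-1}$.

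## 1 Introduction

Most clustering heuristics work in two stages. A seeding procedure picks $k$ centers, and an iterative procedure refines them. For categorical data the usual refinement is the $k$-modes algorithm [Hua98], which alternates between sending each point to its nearest center in Hamming distance and recomputing each center by a plurality vote on every attribute. Neither step increases the total distance from the points to their centers, so $k$-modes inherits any guarantee of its seeds. With $D^1$ sampling, the Hamming version of $k$-means++, it is an $O(\log k)$-approximation in expectation [AV07].

Gavva, Karthik C. S. and Punna [GKP22] observed that the plurality vote erases all the signal in a sparse block model. Their algorithm, SoftModes, instead draws each attribute of a center at random, with probabilities given by a *rounding function* of the frequencies in the cluster. In SoftModes$(t)$, the probabilities are proportional to the $t$-th powers of the frequencies. They analyzed it in the block model and found it more accurate than $k$-modes in experiments. They then asked for a family of rounding functions that provably gives a constant-factor approximation.

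One soft update at most doubles the expected cost, and each update samples its noise afresh. One might therefore hope that the total loss stays bounded. Our first contribution is to show that the losses compound, even if the rounding function differs from plurality at a single frequency. Call a rounding function *faithful* if a nearly unanimous cluster passes its value to its center with probability nearly 1.

**Theorem 1.1** (Informal statement of Theorem 4.1). *Fix a faithful binary rounding function other than plurality. For infinitely many $k$, there are a dataset and seeds within 1% of optimal from which, with high probability, the algorithm stops after $O(k)$ iterations at cost $2^{\Omega(k)}$ times the optimum. On the same dataset, its expected approximation ratio under $D^1$ sampling is $2^{\Omega(k)}$.*

These runs have no ties and no empty clusters, so the conventions for those events do not matter. Unfaithful rounding functions fail already for $k=2$ (Proposition 4.5). Thus on binary data a rounding family either coincides with $k$-modes or can destroy the guarantee of its seeds. For SoftModes$(t)$ with fixed $t$, our dataset has size $2^{O(k)}$, so the loss is polynomial in the size of the input.

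To see the mechanism, think of a spread-out crowd of points whose median lies near several small, tight clusters. The crowd's own center is noisy, so the crowd prefers the noiseless center of a tight cluster. Its arrival makes that center noisy, and the tight cluster leaves. The crowd then moves on, and the abandoned center is left to a few outliers. We arrange that the evicted clusters form a new crowd with twice the cost of the old one, and the process repeats.

Our second contribution is the rate at which the loss accumulates.

**Theorem 1.2** (Informal statement of Theorem 3.1, Corollary 4.4 and Theorem 5.1). *In expectation, $r$ iterations of SoftModes$(t)$ multiply the cost of the seeds by at most $(1+1/t)^{r-1}$. For $t=1$ this bound is best possible. For every $t\ge1$ the loss can be $\exp(\Omega(r/t))$.*

So $t=\Omega(r)$ is necessary and sufficient for $r$ iterations to preserve the cost of the seeds up to a constant factor.

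### 1.1 Related Works

The closest work is [GKP22]. Its guarantees concern accuracy in a two-block model, and we know of no published worst-case analysis of SoftModes. The $k$-modes objective does admit constant-factor approximations by other methods, through metric $k$-median [He06].

Known bad examples for Lloyd-type algorithms typically show a failure to improve a bad start. Local optima can be arbitrarily bad [KMN+04], and in high dimension almost every partition can be a fixed point [LSC+26]. The loss from $k$-means++ seeding is logarithmic [AV07, BR13], and Kaplan and Naori [KN26] recently found the exact ratio for metric $D^1$ sampling. In our examples the start is good and the refinement causes the loss.

SoftModes(1) resembles the local search for individual preference stability [AAK+22, MV24], in which points move to clusters at smaller average distance. Those works study the stability of the outcome. In game theory, Balcan, Blum and Mansour [BBM09] studied how slightly perturbed best responses can lead from a good state to a much worse one, and our question is in the same spirit. Chains of gadgets at geometric scales appear in Vattani's running-time lower bound for $k$-means [Vat11]. Lemma 5.2 adapts the separation argument of Ostrovsky, Rabani, Schulman and Swamy [ORSS06].

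## 2 Soft Rounding on Binary Data

In this section, we fix notation and reduce the randomized algorithm to a deterministic one.

**The algorithm.** A dataset is a multiset of $n$ points with $d$ attributes. The cost of a set of centers is the sum of the Hamming distances from the points to their nearest centers, and $\mathrm{OPT}_j$ is the least cost of $j$ centers. The cost of a partition is its cost when every cluster uses its own plurality center.

Let $Z_0$ be the seeds. Iteration $r$ forms the partition $\Pi_r$ by sending each point to a nearest center of $Z_{r-1}$. It then samples the centers $Z_r$, independently over clusters and attributes. As in [GKP22], the algorithm stops and outputs the partition once an iteration leaves it unchanged. We keep $\Pi_r$ constant from then on. Note that $\mathrm{cost}(\Pi_r)\le \mathrm{cost}(Z_{r-1})$.

In $D^1$ sampling, the first seed is a uniformly random point. Each later seed is a point drawn with probability proportional to its distance from the nearest earlier seed.

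**Rounding functions.** We write the two letters as $\pm1$. Let $F(x)$ be the expected letter of the center on an attribute where the cluster has mean $x$. Only rational $x$ occur, so we regard $F$ as a map from $[-1,1]\cap\mathbb Q$ to $[-1,1]$. The definition of a rounding function in [GKP22] then reads
$$F(0)=0,\qquad xF(x)\ge0 .$$
Plurality is $F=\operatorname{sign}$, and SoftModes$(t)$ has $F_t(x)=\tanh(t\operatorname{artanh}x)$. We say that $F$ is *faithful* if $F(\pm1)=\pm1$ and $F$ is continuous at $\pm1$.

**Templates.** A *template* has finitely many *types* $\tau$ with weights $w_\tau$, and finitely many *blocks* $B$ with lengths $\operatorname{len}(B)$. Each block is a finite set of *features*, and each type has an entry $v_\tau(\phi)\in[-1,1]$ at each feature $\phi$. All these numbers are rational. Let $\Lambda$ be the total length, and put
$$\langle v,z\rangle=\sum_B \frac{\operatorname{len}(B)}{|B|}\sum_{\phi\in B}v(\phi)z(\phi).$$
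The *score* of $\tau$ at $z$ is $\langle v_\tau,z\rangle$, and its *distance* to $z$ is $(\Lambda-\langle v_\tau,z\rangle)/2$.

The *ideal center* of a set of types is obtained by applying $F$ to each coordinate of their weighted mean. An *ideal step* sends every type to the ideal center at which it scores highest. The step has *margin* $\mu>0$ if each highest score beats the others by at least $\mu$.

**Lemma 2.1.** *Let $\mathcal P_1,\dots,\mathcal P_R$ be partitions of the types into $k$ nonempty clusters, each obtained from the previous one by an ideal step of margin $\mu$. Let $\varepsilon\in(0,1)$. Choose $N'$ so that all $N'w_\tau(1\pm v_\tau(\phi))/2$ are integers, and put $n=N'\sum_\tau w_\tau$. Choose $N\ge50\Lambda\mu^{-2}\ln(4n^2R/\varepsilon)$ so that all $N\operatorname{len}(B)/|B|$ are integers.*

*There is a binary dataset with $N'w_\tau$ points of type $\tau$ and $N\operatorname{len}(B)/|B|$ attributes for each feature of $B$, such that:*

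1. *On each attribute of feature $\phi$, the points of type $\tau$ have mean exactly $v_\tau(\phi)$.*
2. *Any two points of distinct types $\tau,\tau'$ have inner product within $N\mu/5$ of $N\langle v_\tau,v_{\tau'}\rangle$.*
3. *If $\Pi_1=\mathcal P_1$, then with probability at least $1-\varepsilon$ we have $\Pi_r=\mathcal P_r$, without ties, for $2\le r\le R$.*

*Proof.* Independently for each attribute and type, place the required number of $+1$'s uniformly at random among the points of the type. This gives (1).

The inner product of a point with a point of another type, or with an ideal center, is a sum of $N\Lambda$ independent terms in $[-1,1]$. Its mean is $N$ times the corresponding score. By Hoeffding's inequality, it deviates by $N\mu/5$ with probability at most
$$2e^{-N\mu^2/(50\Lambda)}\le\varepsilon/(2n^2R).$$
There are at most $2n^2R$ such inner products, so we can fix a dataset in which none deviates. This gives (2).

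If $\Pi_r=\mathcal P_r$, then by (1) the expectation of each sampled center is the ideal center. The same bound shows that, except with total probability $\varepsilon$, sampling moves every inner product by less than a further $N\mu/5$. The margin $N\mu$ absorbs these errors, which gives (3). ∎

We measure distances in this dataset in units of $N$, and costs in units of $NN'$. If distinct points are wanted, append $\lceil\log_2n\rceil$ identifying attributes. Their effect on margins and costs is negligible for large $N$.

## 3 Worst-Case Performance of Uniform Rounding

In this section, we treat $t=1$, where the cost can nearly double in every iteration.

**Theorem 3.1.** *For every $k\ge2$ and $\varepsilon\in(0,1)$ there are a binary dataset and $k$ seeds such that, with probability at least $1-\varepsilon$, SoftModes(1) outputs $\Pi_k$ and*
$$\mathrm{cost}(\Pi_k)\ge(1-\varepsilon)2^{k-1}\mathrm{cost}(Z_0)>0 .$$

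*Proof.* Take an integer $M\ge10$. For $0\le i\le k$, put $w_i=M^i$, $W_i=\sum_{j\le i}w_j$ and $\Phi_i=\sum_{j\le i}w_j\ell_j$, where
$$\ell_0=1,\qquad \ell_i=(1-1/M)\,\Phi_{i-1}/W_i .$$
Then $1+(1-1/M)^2\le\Phi_i/\Phi_{i-1}\le2$ and $\ell_{i+1}\le\ell_i/5$.

The blocks $B_0,\dots,B_k$ each have features $\omega\in\{\pm1\}^k$. Their lengths $m_i$ are defined by
$$\ell_i=m_i+\tfrac12\sum_{l>i}m_l\quad(i\ge1),\qquad \ell_0=\tfrac14m_0+\tfrac12\sum_{l>0}m_l .$$
Downward induction gives $0<m_i\le\ell_i$ for $i\ge1$, and $m_0>3$.

Type $i$ has weight $w_i$. Type 0 equals $1/2$ on $B_0$ and $0$ on the other blocks. Type $i\ge1$ equals $1$ on $B_l$ for $l<i$, $-1$ on $B_i$, and $\omega_i$ on $B_l$ for $l>i$. So types $i<j$ are at distance $\ell_i$, and type 0 is at distance $\ell_0+m_0/8$ from itself.

Since $F_1$ is the identity, the distance to an ideal center is the average distance to its cluster. Let $S_r=\{0,\dots,r\}$. Type 0 is at distance more than $\ell_0$ from the center of $S_r$. Type $i$ with $1\le i\le r$ is at distance
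$$\frac{\Phi_{i-1}+\ell_i(W_r-W_i)}{W_r}>\ell_i .$$
Hence every member of $S_r$ prefers any type $j>r$ to the center of $S_r$.

For each $i\in[k]$, we now add an *anchor* type of weight $\alpha$ that is 0 on all the $B_l$. We also add a one-feature *tag* block of length $ig$, on which type $i$ and anchor $i$ are $+1$ and all others are $-1$. In the partition $\mathcal P_r$, cluster $i$ contains anchor $i$. It also contains $S_r$ if $i=r$, and type $i$ if $i>r$.

Anchors distinguish centers only through the tags. On the tags, anchor $i\neq r$ is at distance 0 from its own center and at positive distance from the others. Anchor $r$ is at tag distance at least $rg$ from the other centers. It is at tag distance at most $2rg(1-\theta)$ from its own, where $\theta>1/2$ is the share of type $r$ and its anchor in that cluster. So no anchor moves.

Choose $g$ small, and then $\alpha$ much smaller. The centers $i<r$ are 0 on the $B_l$, so they are at distance more than 1 from every type. For $r<k$, the types $j>r$ therefore stay, and $S_r$ moves to the center $j>r$ with the shortest tag. The ideal step thus maps $\mathcal P_r$ to $\mathcal P_{r+1}$. It fixes $\mathcal P_k$, because on the $B_l$ all distances within $S_k$ are less than $\frac12\sum_l m_l$.

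Apply Lemma 2.1 with a small enough $\mu$, and take one seed from each of the types $1,\dots,k$. By part (2) of the lemma, the tags give $\Pi_1=\mathcal P_1$. The seeds cost $\Phi_0+O(g+\alpha)$. Type $k$ has the majority of its cluster in $\mathcal P_k$, so that partition costs at least $\Phi_{k-1}$. Finally, $\Phi_{k-1}/\Phi_0\to2^{k-1}$ as $M\to\infty$. ∎

## 4 Worst-Case Performance of General Rounding Functions

In this section, we prove the main theorem. If $F$ is not plurality, then after possibly swapping the letters there are rationals $\sigma,\delta\in(0,1)$ with $F(\sigma)\le1-\delta$.

**Theorem 4.1.** *Let $F$ be faithful, with $F(\sigma)\le1-\delta$ as above. Put*
$$b=2\lceil2/\sigma\rceil,\qquad\lambda=1+\lceil1/\delta\rceil,\qquad K=\lceil4\lambda/\sigma\rceil .$$
*Let $L\ge2$, $\varepsilon\in(0,1)$ and $k=b(K+1)(L-1)+b$. There is a binary dataset containing $k$ disjoint groups of points with the following properties. Call $Z_0$ good if it consists of one point from each group.*

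1. *Good seeds satisfy $0<\mathrm{cost}(Z_0)\le1.01\,\mathrm{OPT}_k$.*
2. *From any good seeds, with probability at least $1-\varepsilon$, the algorithm meets no ties or empty clusters, stops within $2KL$ iterations, and outputs a partition of cost at least $2^{L-3}\mathrm{cost}(Z_0)$.*
3. *$D^1$ sampling returns good seeds with probability at least a positive constant that depends only on $\sigma$ and $\delta$.*

*For fixed $\varepsilon$ and a fixed Lipschitz $F$, one can take $n,d\le2^{O(L)}$.*

The main difficulty is that we know nothing about $F$ at the frequencies that occur while a crowd is only partly assembled. We handle this by making the members of a crowd exactly symmetric, so that they move together whatever $F$ does.

### 4.1 The Dataset

**Parameters.** Put $s=2/b$, so that $s\le\min(\sigma/2,1/3)$. Define
$$G=(K+2)^2,\quad\gamma=\frac{3G}{\sigma\delta},\quad\Gamma=L\big((b+2)G+\gamma\big),\quad\kappa=\frac{2K}{1-\sigma},\quad m_l=3000\,b\,\Gamma\kappa^L\lambda^{L-l}.$$
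By faithfulness, choose a rational $\zeta\in(0,1/2)$ such that $|F(x)-y|\le1/(30m_0)$ whenever $y=\pm1$ and $|x-y|\le2\zeta$. Take an integer $W_0\ge\max\{1000k,\,K/\zeta,\,1/(1-\sigma)\}$, and put
$$W_l=K\,\frac{(\sigma-s)W_{l-1}+\sigma}{1-\sigma},\qquad\sigma_l=\sigma\Big(1+\frac1{W_l}\Big)<1 .$$
Then $2\lambda W_{l-1}\le W_l\le\kappa W_{l-1}$. In particular, $W_lm_l\ge2^lW_0m_0$.

Let $\pi,\eta:\mathbb Z_b\to\{\pm1\}$ equal $+1$ exactly on intervals of sizes $b/2+1$ and $b/2$, respectively. Their means are $s$ and $0$. Write $\pi_a,\eta_a$ for their shifts by $a$. Distinct shifts of either pattern differ on at least a fraction $s$ of $\mathbb Z_b$.

**Types.** The types are organized into *units* at levels $0,\dots,L$.

- Level 0 has $J=10^6k$ *light* units.
- Each of the levels $1,\dots,L-1$ has $K$ light units followed by one *heavy* unit.
- Level $L$ has one heavy unit.

A unit $u$ consists of $b$ *groups* $(u,a)$ with $a\in\mathbb Z_b$. A heavy group is a single type of weight $W_L/\zeta$. A light group has weight $W_l/K$ at level $l\ge1$, and $W_0/J$ at level 0. It is split equally into $b$ types $(u,a,c)$, where $c\in\mathbb Z_b$ is the *color*.

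The $k$ groups in the theorem are those at levels $l\ge1$. For each of them we add a separate *anchor* type of weight 1.

**Main blocks.** For $0\le i\le L$, block $B_i$ has length $m_i$, and its features are the vectors $\omega=(\omega_u)_u$ with one coordinate in $\mathbb Z_b$ per unit. For $0\le i<L$, block $C_i$ has length $\gamma$ and one feature. A light type $(u,a,c)$ of level $l$ has the following entries.

| | $i<l$ | $i=l$ | $i>l$ |
|---|---|---|---|
| $B_i$, at $\omega$ | $1$ | $\pi_a(\omega_u)$ | $\eta_a(\omega_u)$ |
| $C_i$ | $1$ | $\sigma_l$ | $0$ |

A heavy type $(u,a)$ follows the same table on the $B_i$ and is $1$ on every $C_i$. Anchors are 0 on all main blocks.

**Guide blocks.** Each level $l\ge1$ has a block $A_l$ of length $\alpha_l\in[bG,bG+1)$. Its $j$-th unit $u$ has a *tag* block $T_u$ of length $g_u\in[2j,2j+1)$. These blocks have feature set $\mathbb Z_b$, and their exact lengths are fixed in Lemma 4.2. The tags of level $l$ have total length $G_l\le G$.

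For $u$ at level $l\geq1$, the types in group $(u,a)$ and its anchor have *address* $a$ at level $l$. A light type of level $l\ge 0$ and color $c$ has address $c$ at level $l+1$.

A type with address $e$ at level $l$ equals $\eta_e$ on $A_l$. On a tag of level $l$, it equals $\eta_e$ if the tag belongs to its own unit, and $-\eta_e$ otherwise. On the guides of a level where it has no address, a type is $1$ if it is heavy, and $0$ otherwise.

The blocks other than the $B_i$ have total length at most $\Gamma$, and $\Lambda\le3m_0$.

### 4.2 The Ideal Dynamics

A *configuration* specifies, for every $l<L$, a set $X_l$ of *displaced* light units of level $l$. If $X_l\ne\emptyset$, it also specifies a *host* unit of level $l+1$. We say that $X_l$ is *full* if it contains all light units of its level, and we require $X_0$ to be full.

A configuration defines a partition into $k$ clusters. For $u$ at level $l\ge1$, cluster $(u,a)$ contains:

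- the anchor of $(u,a)$;
- the group $(u,a)$, unless $u$ is displaced;
- all types of color $a$ from the units in $X_{l-1}$, if $u$ is a host.

Types of the last kind come in equal weights from all $b$ groups of their unit, so their shifts average out. The ideal center $z_{u,a}$ therefore has the following properties.

- **(P1)** On $B_i$ with $i<l$, it is constant. On $B_i$ with $i\ge l$, it equals $F(\theta v)$, where $v$ is the entry of group $(u,a)$ and $\theta$ is that group's share of the cluster (zero if $u$ is displaced). These constants, the share $\theta$ and the values on the $C_i$ do not depend on $a$.
- **(P2)** It is constant on every guide block of a level other than $l$. These blocks contribute 0 to the score of any light type or anchor.
- **(P3)** It equals $\eta_a$ on $A_l$, and $-\eta_a$ on the tags of level $l$ other than $T_u$. On $T_u$ it is the shift by $a$ of a pattern that does not depend on $a$. That pattern is $\eta$ if $u$ is not a host.

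Call $u$ *clean* if it is heavy, or if it is neither displaced nor a host. Then group $(u,a)$ has a share of at least $1-\zeta$ of its cluster. So $z_{u,a}$ is within $1/(30m_0)$ of the group's entry wherever the group is unanimously $+1$ or $-1$. These errors change a score by at most $1/10$.

**Lemma 4.2.** *The guide lengths can be chosen so that the ideal step maps every configuration to a configuration, with margin $\mu=2^{-O(L)}$. Displaced units remain displaced.*

*Proof.* We consider the three kinds of types in turn.

*Case 1: The anchor of $(u,a)$, at level $l$.* It scores at least $\alpha_l-G$ at its own center, and 0 at centers of other levels. At a center $z_{u',a'}$ of level $l$ with $a'\ne a$, it scores at most $(1-2s)\alpha_l+G\le\alpha_l-3G$.

It remains to consider $z_{u',a}$ of level $l$ with $u'\ne u$. If $u$ is not a host, the anchor scores $\alpha_l+G_l$ at its own center and at least $2g_u$ less at $z_{u',a}$. If $u$ is a host, then $u'$ is not. The anchor then scores at least $\alpha_l+G_l-2g_u$ at its own center, and exactly $\alpha_l+G_l-2g_u-2g_{u'}$ at $z_{u',a}$. So the anchor stays, with margin at least 1.

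*Case 2: A heavy type $(u,a)$, at level $l$.* It scores at least $\Lambda-1/10$ at its own center, and at most $\Lambda-2sm_l+1/10$ at the other centers of $u$. All remaining centers are independent of $\omega_u$ on $B_l$, so they give at most $\Lambda-(1-s)m_l$. This type also stays, with margin at least 1.

*Case 3: A light type $(u,a,c)$, at level $l$.* Call a center *foreign* unless it is one of the $z_{u,a'}$ and $u$ is not displaced. By (P1), a foreign center $z$ does not depend on $\omega_u$. Write $\bar z(B_i)$ for its mean on $B_i$. The score on the main blocks is then
$$\sum_{i<l}\big(m_i\bar z(B_i)+\gamma z(C_i)\big)+sm_l\bar z(B_l)+\sigma_l\gamma z(C_l)\ \le\ \beta_l:=\sum_{i<l}(m_i+\gamma)+sm_l+\sigma_l\gamma. \tag{1}$$

For a unit $u'$ of level $l+1$, let $S(u')$ be the score at $z_{u',c}$. By (1) and (P1)–(P3), *this number is the same for all light types of level $l$*. If $u'$ is clean, then
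$$\big|S(u')-(\beta_l+\alpha_{l+1}+G_{l+1}-2g_{u'})\big|\le1/10. \tag{2}$$
In particular, the heavy unit $u^*$ of level $l+1$ satisfies
$$S(u^*)\ge\beta_l+\alpha_{l+1}-G-1/10. \tag{3}$$

Every foreign center that is not of the form $z_{u',c}$ with $u'$ at level $l+1$ gives a score at least 1 below $S(u^*)$. There are three kinds of such centers.

- A center of level at most $l$ is nonpositive on at least a third of $B_l$, by (P1). It gives at most $\beta_l-sm_l/3+\Gamma\le\beta_l$.
- A center of level at least $l+2$ gives at most $\beta_l$, by (P2).
- A center $z_{u',c'}$ of level $l+1$ with $c'\ne c$ gives at most $\beta_l+\alpha_{l+1}-3G$.

Suppose that $u$ is not displaced, and let $h(u)$ be the score at $z_{u,a}$. It does not depend on $a$ or $c$. We compare it with the score at $z_{u,a'}$ for $a'\neq a$. On $B_i$ with $i\ge l$, the center $z_{u,a}$ contributes $m_i$ times the mean of $|F(\theta v)|$. The center $z_{u,a'}$ is a rearrangement of it on that block, so it contributes no more. The two centers coincide on the other main blocks. On the guides, $z_{u,a}$ wins by at least $2G$, as in Case 1.

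The choice of the type is therefore decided by the numbers $S(u')$, together with $h(u)$ if $u$ is not displaced. If these numbers are distinct, the result of the step is a configuration. The new host at level $l+1$ maximizes $S$, and $u$ joins $X_l$ exactly when $h(u)<\max S$.

It remains to separate these numbers. Ideal centers do not depend on the block lengths, so every score is affine in the guide lengths. In $S(u')-h(u)$, the coefficient of $\alpha_{l+1}$ is 1. In $S(u')-S(u'')$, we may assume that $u'$ is not a host, and then the coefficient of $g_{u'}$ is $-2$.

There are $2^{O(L)}$ such differences over all configurations. Let $Q$ be one more than their number, and draw the fractional parts of the guide lengths independently and uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$. Each difference has absolute value below $1/(2Q)$ with probability at most $1/Q$. So some choice gives margin $\mu=1/(2Q)$ in every configuration. ∎

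Call a configuration *final* if every $X_l$ is full and every host is heavy.

**Lemma 4.3.** *The final configuration is fixed by the ideal step. It is reached from every configuration in at most $2K(L-1)+1$ steps.*

*Proof.* Suppose that $X_{l-1}$ is full, where $1\le l<L$. We make two observations.

*(A) If the host $u$ at level $l$ is light and not displaced, then the next step displaces it.* Its clusters have mean
$$\frac{sW_{l-1}+W_l/K}{W_{l-1}+W_l/K+1}=\sigma$$
on $B_{l-1}$, so its centers are at most $1-\delta$ there. Since $\sum_{i\ge l}m_i\le m_{l-1}/(\lambda-1)\le\delta m_{l-1}$, we get
$$h(u)\le\sum_im_i-\delta m_{l-1}+\Gamma\le\sum_{i<l}m_i+\Gamma<\beta_l .$$
By (3), the unit $u$ is displaced.

*(B) A displaced unit $u'$ of level $l$ is not the next host.* If $u'$ is the present host, its clusters have mean $\sigma_{l-1}W_{l-1}/(W_{l-1}+1)=\sigma$ on $C_{l-1}$. Otherwise they have mean 0 there. In both cases its centers are at most $1-\delta$ on $C_{l-1}$. By (1),
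$$S(u')\le\beta_{l-1}-\sigma\delta\gamma+\alpha_l+G=\beta_{l-1}+\alpha_l-2G .$$
By (3), the heavy unit of level $l$ scores higher.

Now suppose also that $X_l$ is not full. If (A) does not apply, then every undisplaced light unit of level $l$ is clean. By (2), each of them beats the heavy unit, whose tag is longer by more than 1. By (B), one of them is the next host. Hence $X_l$ grows at least once in every two steps.

After $2K(L-1)$ steps all the $X_l$ are therefore full. By (B), every later configuration is final. ∎

### 4.3 Proof of Theorem 4.1

Let $\mathcal P_1$ be the configuration in which only level 0 is displaced and the host is the first unit of level 1. Apply Lemma 2.1 to the ideal run from $\mathcal P_1$, with $R=2KL$. If $F$ is Lipschitz, we can take $1/\zeta$ to be an integer of size $2^{O(L)}$. All weights, lengths, denominators and numbers of features are then $2^{O(L)}$, and so are $n$ and $d$.

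**The first iteration.** Fix good seeds. Two points of the same group are within distance $\Gamma$ of each other. By block $B_l$, a point in a group of level $l$ is at distance at least $sm_l>\Gamma$ from every other group. So each of the $k$ groups goes to its own seed.

An anchor of unit $u$ at level $l$ scores the maximum possible value $\alpha_l+G_l$ at its own seed. Any other seed has no address at level $l$, or a different address, or the opposite entries on $T_u$. It thus gives at least 1 less.

A level-0 type of color $c$ scores $\beta_0$ on the main blocks at every seed. On the guides it prefers, by at least 1, the level-1 seed with address $c$ and the shortest tag.

By Lemma 2.1(2), we have $\Pi_1=\mathcal P_1$. By Lemmas 2.1(3) and 4.3, with probability at least $1-\varepsilon$ the algorithm stops at the final configuration within $2K(L-1)+3\le2KL$ iterations. The anchors keep every cluster nonempty.

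**The cost of the seeds.** Put $\Lambda_B=\sum_im_i\le 2m_0$ and
$$Y=bW_0(\Lambda_B-sm_0)/2,\qquad\text{so that}\qquad bW_0\Lambda_B/3\le Y\le bW_0m_0 .$$
On the $B_i$, the level-0 points pay exactly $Y$ and the $k$ groups pay nothing. On the other blocks, the heavy points pay nothing and the light points pay at most $2b\kappa^LW_0\Gamma\le0.002Y$. The anchors pay at most $3km_0\le0.002Y$ in all. Hence $Y\le\mathrm{cost}(Z_0)\le1.004Y$.

**The optimum.** We restrict attention to the level-0 points and the blocks $B_i$, where these points equal their template entries. Averaging an arbitrary center over the attributes of each feature gives a vector $z$ with entries in $[-1,1]$ and the same distances to these points.

Let $\bar v$ equal $s$ on $B_0$ and 0 elsewhere. Fix $a$, and write the entries of group $(u,a)$ as $\bar v+y_u$. The $J$ vectors $y_u$ are orthogonal and have squared norm at most $\Lambda_B$. Bessel's inequality gives $\sum_u\langle y_u,z\rangle^2\le\Lambda_B^2$.

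For any $k$ centers, the average over $u$ of $\max_z\langle y_u,z\rangle$ is therefore at most $\Lambda_B\sqrt{k/J}=\Lambda_B/1000$. Since also $\langle\bar v,z\rangle\le sm_0$, we obtain
$$\mathrm{OPT}_k\ge Y-bW_0\Lambda_B/2000\ge0.998Y .$$
This proves part (1).

**The cost of the output.** In the final configuration, the light units of level $L-1$ lie in clusters where a heavy group of level $L$ has the majority. They disagree with that group on a fraction $(1-s)/2\ge1/3$ of $B_{L-1}$. So the cost is at least
$$bW_{L-1}m_{L-1}/3\ \ge\ 2^{L-1}Y/3\ \ge\ 2^{L-3}\mathrm{cost}(Z_0).$$
This proves part (2).

**$D^1$ sampling.** The first seed lies in one of the $k$ groups with probability at least $1/2$. Suppose that the seeds so far lie in distinct groups among these $k$, and that $j\ge1$ of the groups are still uncovered.

Some uncovered group has level $l\ge\lceil j/(b(K+1))\rceil$. Its total distance to the seeds is at least $sm_lW_l/K\ge2^lsW_0m_0/K$. The points outside the uncovered groups have total distance at most $3bW_0m_0+0.004Y\le4bW_0m_0$. So the next seed lies in an uncovered group with probability at least $(1+2b^2K2^{-l})^{-1}$.

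Multiplying over $j$, the seeds are good with probability at least $\frac12\exp(-2b^3K(K+1))$. This proves part (3). ∎

### 4.4 Power Rounding and Unfaithful Rounding

**Corollary 4.4.** *Let $t\ge1$, $r\ge144t$ and $\varepsilon\in(0,1)$. There are a binary dataset and $k=O(tr)$ seeds within 1% of optimal from which SoftModes$(t)$ satisfies*
$$\mathrm{cost}(\Pi_r)\ge2^{r/(72t)-4}\,\mathrm{cost}(Z_0)$$
*with probability at least $1-\varepsilon$.*

*Proof.* Since $|F_t(x)|\ge|x|$, we have $F_t'(x)=t(1-F_t(x)^2)/(1-x^2)\le t$. So Theorem 4.1 applies with $\sigma=1/\lceil2t\rceil$ and $\delta=1/2$. These values give $K\le36t$ and $b\le12t$. Take $L=\lfloor r/(72t)\rfloor$. ∎

**Proposition 4.5.** *Suppose that $F$ is not faithful. For all $M,\varepsilon>0$ there is a binary dataset on which, with $k=2$ and $D^1$ sampling, $\mathrm{cost}(\Pi_2)>M\,\mathrm{cost}(Z_0)$ with probability at least $1-\varepsilon$.*

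*Proof.* After possibly swapping the letters, there is a $\delta>0$ such that $F(1-2q)\le1-\delta$ for arbitrarily small rationals $q\ge0$ (possibly $q=0$).

Take two equal halves that are distinguished by one attribute, and add $m$ further attributes. On each of these, a fraction $q$ of each half is $-1$, and no point is $-1$ on two of them. With probability $1-O(mq)$, the seeds lie in different halves and are $+1$ on all $m$ attributes. They then cost $nmq$, and $\Pi_1$ consists of the two halves.

Let $V_1,V_2$ count the $-1$'s of the two new centers on the $m$ attributes. These are independent binomials with success probability in $[\delta/2,1/2]$. So $|V_1-V_2|\ge4$ with probability $1-O(1/\sqrt{\delta m})$.

Every point is at distance between $V_i-1$ and $V_i+2$ from center $i$. On this event all points therefore choose the same center, and $\mathrm{cost}(\Pi_2)\ge n/2$. Take $m$ large and then $q$ small. ∎

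**Remark 4.6.** Our lower bounds concern the last partition, which is what the algorithm of [GKP22] returns. An implementation that returns the cheapest partition it has seen retains the guarantee of its seeds. Our results show that this precaution can save an exponential factor.

## 5 Upper Bounds for SoftModes

In this section, we show that the rates above are optimal: exactly for $t=1$, and up to the constant in the exponent for $t>1$. The bounds hold for all alphabets and for any treatment of empty clusters.

**Theorem 5.1.** *For every categorical dataset, all seeds, and all $t\ge1$ and $r\ge1$, SoftModes$(t)$ satisfies*
$$\mathbb E\,\mathrm{cost}(\Pi_r)\le\min\Big\{\big(1+\tfrac1t\big)^{r-1},\ 126^k\tbinom{r+k}{k}\Big\}\,\mathrm{cost}(Z_0).$$

The second bound is $e^{o(r)}$ when $k=o(r)$. So exponential growth over $r$ iterations requires $k=\Omega(r)$ centers, as in our examples. Its proof uses the following lemma.

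**Lemma 5.2.** *Let $j\ge2$, and let $Z$ be any set of centers with $\mathrm{cost}(Z)\le\mathrm{OPT}_{j-1}/9$. Then every nearest-center partition for $Z$ has cost at most $7\,\mathrm{OPT}_j$.*

*Proof.* We may assume $\mathrm{OPT}_j<\mathrm{OPT}_{j-1}/9$, since the claim is trivial otherwise. Let $o_1,\dots,o_j$ be optimal centers with clusters $O_i$. Let $D_i$ be the distance from $o_i$ to the nearest other optimal center.

Deleting $o_i$ shows that $|O_i|D_i\ge\frac89\mathrm{OPT}_{j-1}$. The triangle inequality gives
$$|O_i|\operatorname{dist}(o_i,Z)\le\mathrm{OPT}_j+\mathrm{cost}(Z)\le\tfrac29\mathrm{OPT}_{j-1}.$$
Hence $\operatorname{dist}(o_i,Z)\le D_i/4$.

We serve the cluster of each $z\in Z$ by the optimal center $o(z)$ nearest to $z$. Let $p\in O_i$ lie in that cluster, and put $x=\operatorname{dist}(p,o_i)$. If $o(z)=o_i$, then $p$ pays $x$.

Otherwise, note that $\operatorname{dist}(p,z)\le x+D_i/4$ and $D_i\le2\operatorname{dist}(z,o_i)\le4x+D_i/2$. So $D_i\le8x$, and $p$ pays at most $\operatorname{dist}(p,z)+\operatorname{dist}(z,o_i)\le3x+4x$. ∎

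*Proof of Theorem 5.1.* Fix a cluster and an attribute. Let the frequencies be $x_1\ge x_2\ge\cdots$, and put $y_i=x_i/x_1$. Letter $i$ is sampled with probability at most $y_i^t$. The expected fraction of mismatches thus exceeds the optimal fraction $1-x_1$ by at most
$$\sum_{i\ge2}y_i^t(x_1-x_i)=\sum_{i\ge2}x_i\,y_i^{t-1}(1-y_i)\le\frac{1-x_1}{t}.$$
So the conditional expectation of $\mathrm{cost}(Z_r)$ is at most $(1+1/t)\,\mathrm{cost}(\Pi_r)$. The first bound follows by induction.

For the second bound, we may assume $\mathrm{cost}(Z_0)>0$. Put $a_j=7\max\{\mathrm{OPT}_j,\mathrm{cost}(Z_0)\}$ for $j\in[k]$. Let $I_r$ be the largest $j$ such that $\Pi_1,\dots,\Pi_r$ all cost at most $a_j$. It exists because no partition costs more than $\mathrm{OPT}_1$. It is nonincreasing in $r$, and $I_1=k$.

Suppose that $I_r=j$ and $I_{r+1}=i<j$. Then $\mathrm{cost}(Z_r)\ge\mathrm{cost}(\Pi_{r+1})>a_{i+1}$, and Lemma 5.2 gives $\mathrm{cost}(Z_r)>\mathrm{OPT}_i/9$. Together these imply $\mathrm{cost}(Z_r)>a_i/63$. The conditional expectation of $\mathrm{cost}(Z_r)$ is at most $2a_j$. By Markov's inequality, this drop has conditional probability at most $126a_j/a_i$.

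The ratios telescope. So a trajectory $I_1,\dots,I_r$ with $h\le k-1$ drops contributes at most $126^ha_k$ to $\mathbb E\,a_{I_r}$. There are $\binom{r+k-2}{k-1}$ nonincreasing trajectories, and $a_k=7\,\mathrm{cost}(Z_0)$. This gives the second bound. ∎

## 6 Conclusion

We showed that plurality is the only binary rounding function that cannot lose an exponential factor relative to its seeds. For SoftModes$(t)$, the worst-case loss over $r$ iterations is $\exp(\Theta(r/t))$. These are worst-case statements about the objective, and they are consistent with the gains in accuracy reported in [GKP22].

Three questions remain open. The first is to find the exact growth rate per iteration for $t>1$. The second is whether the loss can be $(r/k)^{\Omega(k)}$ when $r\gg k$, as Theorem 5.1 allows. The third is whether some dataset forces an exponential loss from every choice of seeds.

## References

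[AAK+22] S. Ahmadi, P. Awasthi, S. Khuller, M. Kleindessner, J. Morgenstern, P. Sukprasert and A. Vakilian. Individual preference stability for clustering. *ICML*, 2022.

[AV07] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[BBM09] M.-F. Balcan, A. Blum and Y. Mansour. The price of uncertainty. *EC*, 2009.

[BR13] T. Brunsch and H. Röglin. A bad instance for k-means++. *Theoretical Computer Science*, 2013.

[GKP22] S. T. Gavva, Karthik C. S. and S. Punna. Clustering categorical data: Soft rounding k-modes. arXiv:2210.09640, 2022.

[He06] Z. He. Approximation algorithms for k-modes clustering. arXiv:cs/0603120, 2006.

[Hua98] Z. Huang. Extensions to the k-means algorithm for clustering large data sets with categorical values. *Data Mining and Knowledge Discovery*, 1998.

[KMN+04] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 2004.

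[KN26] H. Kaplan and D. Naori. Tight bounds for k-median++ and improved bounds for k-means++. arXiv:2611.18544, 2026.

[LSC+26] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[MV24] R. Mosenzon and A. Vakilian. Scalable algorithms for individual preference stable clustering. arXiv:2403.10365, 2024.

[ORSS06] R. Ostrovsky, Y. Rabani, L. J. Schulman and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *FOCS*, 2006.

[Vat11] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 2011.
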